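\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Exact Throughput Optimality and Sharp Backlog Bounds for ARQ Scheduling over Positively Correlated ON/OFF Channels under an Average Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling over positively correlated Markov ON/OFF channels that are observed only through ARQ feedback. Arrivals are i.i.d.\ with finite variance, and the long-term average number of transmissions is limited. Ouyang, Eryilmaz and Shroff gave an index policy that uses the channel statistics and stabilizes the arrival rates lying a prescribed distance inside the stability region. We give a single back-off policy that stabilizes the whole interior. It knows no statistics, has no tuning parameter, and takes a constant number of operations per user and slot. Its steady-state backlog is also close to the least that any policy can achieve, provided that the channels are non-degenerate and each arrival rate is bounded away from zero and from its channel's ON probability. For a fixed number of users, every mean queue length is then within a constant factor of its minimum. If the rates also stay away from an explicit countable set, the total backlog is within an additive constant of the minimum, which we show to be $\sum_i\theta_i^{-1}\ln(1/\epsilon)+O(1)$. Here $\epsilon$ is the spare budget per user and $\theta_i$ is the root of an explicit equation.
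\end{abstract}

\section{Introduction}

A base station that relies on ARQ feedback learns the state of a channel only by transmitting on it. When fading is correlated in time, an ACK suggests transmitting again and a NACK suggests waiting. This information saves energy, but it can be used only if packets are available while the channel is good. Throughput, energy and backlog are therefore tied together.

Ouyang, Eryilmaz and Shroff \cite{OES} studied this problem for $N$ heterogeneous Markov ON/OFF channels, with a budget of $M$ transmissions per slot on average. Their policy multiplies Whittle's index by the queue length, truncates the belief space at a level $\tau$, and works in frames of length $T$. Their main result \cite[Proposition 1]{OES} is that, for large $\tau$ and $T$, it stabilizes every rate vector lying $g(\tau)$ inside the stability region, where $g(\tau)$ has order $N/\tau$. Thus the parameters must be matched to the load, and the transition probabilities must be known. The result does not say how large the queues have to be.

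Related work treats other constraints or other objectives. A per-slot limit on transmissions is considered in \cite{LiNeely}\cite{JMMM}\cite{OES2}. The policy of \cite{BVW} is throughput optimal for finite-state controlled service processes, and solves a Markov decision problem with known dynamics. Unknown channel statistics are handled in \cite{OKS}, for throughput regret without queues. The delay of a single link is formulated as a partially observable decision problem in \cite{DSSS}.

Much more is known when the channel is observed before each transmission. The energy-delay tradeoff goes back to Berry and Gallager \cite{BG}. For piecewise linear costs, Neely \cite{Neely07}\cite{Neely14} showed that coming within $\epsilon$ of the least energy requires backlog of order $\ln(1/\epsilon)$, and attained this order with policies tuned to $\epsilon$. Vineeth and Mukherji \cite{VM} proved lower bounds of order $\ln(1/\epsilon)$ or $1/\epsilon$, depending on the arrival rate, for monotone policies. These results do not cover channels that must be probed. To our knowledge, not even the order of the minimum backlog has been published for the model of \cite{OES}.

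We work in that model and make three contributions.

\noindent$\bullet$ We give one policy that stabilizes every interior point of the stability region. It uses only $M$, $N$, the queue lengths and the feedback, and it meets the cumulative budget on every sample path. This removes the loss $g(\tau)$, the frames, the truncation and the knowledge of statistics from the main result of \cite{OES}.

\noindent$\bullet$ Under the boundedness assumption (\ref{eq:bounded}), we bound the mean backlog of this policy at every distance from the boundary set by the budget.

\noindent$\bullet$ Under the same assumption, we prove a converse for all policies, including those that know the statistics. For fixed $N$ the two bounds agree within a constant factor. Away from a countable set of corner rates, they agree within an additive constant per user.

Several ingredients are known. The fixed back-off rules, their rates, and the duality behind Lemma~\ref{lem:curve} appear in Guha, Munagala and Shi \cite{GMS}; see also Liu and Zhao \cite{LZ}. Our reserve counter is a variant of the shadow queues of Bui, Srikant and Stolyar \cite{BSS} and the place-holder packets of Huang and Neely \cite{HN}. Lemma~\ref{lem:cost} is a drift-plus-penalty argument (see \cite{Neely14}). Parameter doubling and exponential martingales are standard tools.

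\section{System Model}

\subsection{Downlink Scheduling Problem}

The channels $C_i[t]\in\{0,1\}$, $i=1,\dots,N$, are independent stationary Markov chains. Their transition probabilities $p^i_{c1}=\Pr(C_i[t+1]=1\mid C_i[t]=c)$ satisfy $0<p^i_{01}<p^i_{11}<1$. Let $a_i[t]\in\{0,1\}$ indicate that user $i$ is scheduled in slot $t$, and put $s_i[t]=a_i[t]C_i[t]$. A scheduled user returns an ACK if $C_i[t]=1$ and a NACK otherwise. As in \cite{OES}, a scheduled user with an empty queue receives a dummy packet, which also produces feedback.

The arrival vectors $(A_i[t])_{i}$ have non-negative integer entries, are i.i.d.\ over time, and are independent of the channels. The variable $A_i[t]$ has mean $\lambda_i$ and a finite second moment. Starting from finite values, the queues follow
\[
q_i[t+1]=(q_i[t]-s_i[t])^++A_i[t].
\]
A policy chooses the actions of each slot, possibly at random, from the feedback, arrivals and actions of earlier slots. For a given $M\in(0,N]$, the budget constraint is
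\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\sum_{i=1}^N a_i[t]\le M .
\end{equation}
We omit the index $i$ when discussing one user.

\subsection{Belief Value Evolution}

Put $\beta=1-p_{11}$, $r=p_{11}-p_{01}$ and $b_s=p_{01}/(p_{01}+\beta)$. A user is in \emph{mode} $(c,l)$ if its channel was last observed $l$ slots ago, in state $c$. Given the scheduler's history, the channel is ON with probability
\[
b_l:=b_s(1-r^l)\quad\text{in mode }(0,l),\qquad b_s+(1-b_s)r^l\quad\text{in mode }(1,l).
\]
Before the first observation the probability is $b_s$. All these beliefs lie in $[p_{01},p_{11}]$. The function $l\mapsto b_l$ is increasing and strictly concave, with $b_0=0$.

\subsection{Network Stability Region and Mean Backlog}

Following \cite{OES}, queue $i$ is \emph{stable} if $q_i[t]$ converges in distribution to a finite random variable. We write $\bar q_i\le\infty$ for the mean of this limit. A policy is \emph{admissible} if it satisfies (\ref{eq:budget}) and all queues are stable. The stability region $\bm\Lambda$ is the closure of the set of rate vectors that have an admissible policy. A policy is \emph{throughput optimal} if it is admissible whenever $\bm\lambda+x\bm 1\in\bm\Lambda$ for some $x>0$.

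For the backlog bounds, we call the system \emph{$\delta$-bounded} if every user satisfies
\begin{equation}\label{eq:bounded}
p_{01},\ \beta,\ r\ \ge\delta,\qquad \delta\le\lambda\le b_s-\delta,\qquad \E A[t]^2\le1/\delta .
\end{equation}
Throughout, $K$ denotes a positive constant that depends only on $\delta>0$ and may change at each occurrence. In particular, it does not depend on $N$ or $M$.

\section{Minimum Transmission Cost of a Single User}

In this section we find how often a user must be scheduled to carry a given load. We then define the exponent that governs its backlog.

\subsection{Back-off Rules and the Cost Curve}

A \emph{cycle of type $j\ge1$} begins in the slot after a NACK. The user idles for $j-1$ slots and is then scheduled until the next NACK. The number $S$ of ACKs in the cycle satisfies $\Pr(S\ge k)=b_j(1-\beta)^{k-1}$ for $k\ge1$. The cycle has $j+S$ slots and $1+S$ transmissions, and its mean length is $\ell_j=j+b_j/\beta$. \emph{Rule $j$} repeats such cycles. Its ACK rate and transmission rate are
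\[
\mu_j=\frac{\E S}{\ell_j}=\frac{b_j}{b_j+\beta j},\qquad
\alpha_j=\frac{1+\E S}{\ell_j}=\frac{b_j+\beta}{b_j+\beta j}.
\]
We call the $\mu_j$ the \emph{corner rates}. Let $\alpha(\cdot)$ be the function on $[0,b_s]$ that interpolates the points $(\mu_j,\alpha_j)$ linearly, with $\alpha(0)=0$. Put $\eta_h=b_{h+1}-b_h$ and $\kappa_h=b_h-h\eta_h$. The next lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
The rates $\mu_j$ decrease strictly from $\mu_1=b_s$ to $0$. On $[\mu_{h+1},\mu_h]$, the function $\alpha$ equals
\[
L_h(x)=x+\frac{(\beta+\eta_h)x-\eta_h}{\kappa_h}.
\]
The slopes $u_h$ of these lines exceed $1$ and decrease strictly in $h$. Hence $\alpha$ is continuous, strictly increasing and convex, and $\alpha=\sup_hL_h$.
\end{lemma}

We write $\alpha^i$ for the curve of user $i$ and define the \emph{spare budget per user} as
\[
\epsilon=\frac1N\Big(M-\sum_{i=1}^N\alpha^i(\lambda_i)\Big).
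\]

\subsection{Structure of Nearly Optimal Policies}

Call a slot \emph{$h$-conforming} for a user if the user receives no dummy packet in it, and either is scheduled in mode $(1,1)$, $(0,h)$ or $(0,h+1)$, or is idle in a mode $(0,l)$ with $l\le h$. Let $\bar a_T=T^{-1}\E\sum_{t<T}a[t]$. The next lemma, proved in Appendix~\ref{app:rigid}, shows that a policy of nearly minimum cost must conform in nearly all slots.

\begin{lemma}\label{lem:rigid}
Suppose that a user's queue is stable under some policy.

\noindent(i) We have $\lambda\le b_s$ and $\liminf_T\bar a_T\ge\alpha(\lambda)$.

\noindent(ii) If (\ref{eq:bounded}) holds and $1\le h\le\delta^{-2}+1$, the expected fraction of the first $T$ slots that are not $h$-conforming is at most $K(\bar a_T-L_h(\lambda))+o(1)$ as $T\to\infty$.
\end{lemma}

\subsection{The Backlog Exponent}

For $\theta\ge0$ put
\[
\chi=\E\,\ee^{-\theta A[t]},\qquad
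\psi=\frac{\beta \ee^\theta\chi}{1-(1-\beta)\ee^\theta\chi},\qquad
G_j(\theta)=\chi^{j}\big(1+b_j(\psi-1)\big),
\]
with $\psi=\infty$ if its denominator is not positive. Conditioning on $S$ shows that $G_j$ is the moment generating function of the number of ACKs minus the number of arrivals in a cycle of type $j$. The next lemma is proved in Appendix~\ref{app:theta}.

\begin{lemma}\label{lem:theta}
Assume (\ref{eq:bounded}), $1\le m\le\delta^{-2}+1$ and $\mu_{m+1}<\lambda$. Then $G_{m+1}(\theta)=1$ has exactly one positive root. At this root,
\[
(\lambda-\mu_{m+1})/K\le\theta\le K,\qquad \ee^{-\theta}\le\chi<1<\psi\le \ee^{K\theta},
\]
and $G_m\ge1\ge G_j$ for all $j>m$.
\end{lemma}

Under (\ref{eq:bounded}), define $h$ by $\mu_{h+1}\le\lambda<\mu_h$. Since $\mu_h\le1/(\beta h)$, we have $h\le\delta^{-2}$. The user's \emph{exponent} $\theta$ is the positive root of $G_{h+1}(\theta)=1$, or $0$ if $\lambda=\mu_{h+1}$. Its \emph{corner distance} is
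\[
d=\min\{\lambda-\mu_{h+1},\ \mu_h-\lambda\}.
\]
Lemma~\ref{lem:theta} gives $d\le K\theta$. For $e>0$ we put
\begin{equation}\label{eq:H}
H(\theta,e)=\int_0^{1/e}\frac{\mathrm{d}v}{1+\theta v}=\frac1\theta\ln\Big(1+\frac\theta e\Big),
\end{equation}
which is read as $1/e$ when $\theta=0$.

\section{Queue-Based Back-off Policy}

The policy has two layers. In the lower layer, each user keeps an integer \emph{reserve} $R$ and runs the following rule with an integer parameter $V\ge2$.

\begin{algorithm}[H]
\caption{Backoff$(V)$, for one user}
\begin{algorithmic}[1]
\State \textbf{Start:} set $R=q$ and schedule the user in the first slot.
\State \textbf{Reserve update:} after every slot $t$, set $R[t+1]=(R[t]+U[t]-D[t])^+$. Here $U[t]=1$ if a dummy packet was ACKed in slot $t$ and $R[t]<V^2$, and $U[t]=0$ otherwise. The $D[t]$ are independent Bernoulli$(1/V)$ coins.
\State \textbf{Scheduling:} after an ACK in slot $t$, schedule the user in slot $t+1$. After a NACK in slot $t$, schedule it next in slot $t+j$, where $j=1+\lfloor (R[t+1]-q[t+1])^+/V\rfloor$.
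\end{algorithmic}
\end{algorithm}

The upper layer chooses $V$ from the unused budget $Z[t]=Mt-\sum_{t'<t}\sum_ia_i[t']$.

\begin{algorithm}[H]
\caption{Q-Backoff$(M)$}
\begin{algorithmic}[1]
\For{stages $V=2,4,8,\dots$}
\State Schedule no user until $Z[t]\ge NV^2$.
\State Start Backoff$(V)$ for every user, and run it for as long as $Z[t]\ge N$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remarks:} The intuition for the design is as follows.

\noindent(1) The difference $R-q$ rises with ACKs and falls with arrivals. It settles where the back-off alternates between $h$ and $h+1$, so the cheapest pair of rules is found without estimation.

\noindent(2) An ACKed dummy packet wastes a good slot, and the reserve then grows so that more real packets are held. The coins shrink the reserve at rate $1/V$. The queue is thus kept just long enough for waste to occur at rate about $1/V$.

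\smallskip
The next two propositions are our main results. They are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{proposition}\label{prop:upper}
Under Q-Backoff$(M)$, at most $Mt$ transmissions occur in the first $t$ slots, for every $t$ and on every sample path. Suppose that $\lambda_i<b^i_s$ for all $i$ and that $\epsilon>0$. Then all queues are stable. If the system is also $\delta$-bounded, every user satisfies
\begin{equation}\label{eq:upper}
\bar q_i\le H(\theta_i,\epsilon)+\frac{K}{d_i+\epsilon}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:lower}
Consider any admissible policy in a $\delta$-bounded system. There are numbers $e_i\ge0$ with $\sum_ie_i\le N\epsilon$ such that $\bar q_i=\infty$ if $e_i=0$, and otherwise
\begin{equation}\label{eq:lower}
\bar q_i\ge H(\theta_i,e_i)-\frac{K}{d_i+e_i}
\qquad\text{and}\qquad
\bar q_i\ge\frac{1}{K(d_i+e_i)}.
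\end{equation}
\end{proposition}

\begin{corollary}\label{cor:region}
The stability region is $\bm\Lambda=\{\bm\lambda:\ 0\le\lambda_i\le b^i_s\text{ for all }i,\ \sum_i\alpha^i(\lambda_i)\le M\}$, and Q-Backoff$(M)$ is throughput optimal.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rigid}(i), $\bm\Lambda$ lies in this closed set. Multiplying a point of the set by a factor in $(0,1)$ gives a point covered by Proposition~\ref{prop:upper}, so the two sets are equal. Since each $\alpha^i$ is strictly increasing, the proposition also covers every $\bm\lambda$ with $\bm\lambda+x\bm1\in\bm\Lambda$ and $x>0$.
\end{proof}

\begin{corollary}\label{cor:opt}
Let the system be $\delta$-bounded with $\epsilon>0$. Let $\bar q_i$ be the backlogs under Q-Backoff$(M)$, and $\bar q^{\,\phi}_i$ those under any admissible policy $\phi$.

\noindent(i) For every user, $\bar q_i\le KN\,\bar q^{\,\phi}_i$.

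\noindent(ii) If $d_*=\min_id_i>0$, then
\[
\sum_i\bar q_i-\frac{KN}{d_*}\ \le\ \sum_iH(\theta_i,\epsilon)\ \le\ \sum_i\bar q^{\,\phi}_i+\frac{KN}{d_*}.
\]
\end{corollary}

\begin{proof}
An inequality that involves a user with $e_i=0$ is trivial, so let $e_i>0$. By (\ref{eq:lower}),
\[
H(\theta_i,e_i)+\frac1{d_i+e_i}\le K\bar q_i^{\,\phi}.
\]
The left side is a concave increasing function of $1/e_i$ that vanishes at $0$. Since $1/\epsilon\le N/e_i$, replacing $e_i$ by $\epsilon$ multiplies it by at most $N$. With (\ref{eq:upper}), this gives (i).

The first inequality of (ii) follows from (\ref{eq:upper}). For the second, note that
\[
H(\theta_i,\epsilon)-H(\theta_i,e_i)\le\frac{(\ln(e_i/\epsilon))^+}{\theta_i}\le \frac{Ke_i}{d_*\epsilon},
\]
and sum over $i$ using (\ref{eq:lower}) and $\sum_ie_i\le N\epsilon$.
\end{proof}

\noindent\textbf{Remarks:}

\noindent(1) Fix $N$, the channels, and a boundary point $\bm\lambda^*$ with $0<\lambda_i^*<b_s^i$ for all $i$. Let $\bm\lambda=(1-x)\bm\lambda^*$ and $x\downarrow0$, with bounded second moments. Then $\epsilon=\Theta(x)$. If $\lambda_i^*$ is not a corner rate, the least possible backlog of user $i$ is $\theta_i^{-1}\ln(1/x)+O(1)$. If it is a corner rate, the least backlog is $\Theta(1/x)$. The policy achieves these values for all users at once.

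\noindent(2) Each slot takes $O(1)$ arithmetic operations and one coin per user. No index is computed and nothing is sorted.

\noindent(3) The bounds concern the steady state, and we make no claim that the convergence time is optimal. Stability holds for rates arbitrarily close to $0$ or $b_s^i$, but the constants in the backlog bounds are not uniform there.

\section{Numerical Example}

We evaluate the formulas for the two-user system of \cite{OES}, which has $M=1$, $(p^1_{11},p^1_{01})=(0.7,0.2)$ and $(p^2_{11},p^2_{01})=(0.8,0.3)$. Let both users have Bernoulli arrivals of rate $\lambda$. Near the boundary, user $1$ has $h=2$ and user $2$ has $h=6$, so
\[
\alpha^1(\lambda)=\frac{11\lambda-1}{4},\qquad \alpha^2(\lambda)=\frac{491\lambda-3}{360}.
\]
The boundary is at $\lambda^*=453/1481\approx0.306$, which is not a corner rate of either user. There $\theta_1\approx0.058$ and $\theta_2\approx0.0136$. As $\lambda\uparrow\lambda^*$, the least total backlog therefore grows like $\ln(1/\epsilon)$ with a coefficient of about $91$, and Q-Backoff$(1)$ stays within a bounded number of packets of it.

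\section{Conclusion}

For positively correlated ON/OFF channels under an average budget, one back-off policy is throughput optimal without statistics or tuning. In $\delta$-bounded systems its backlog is within a factor $KN$ of the minimum, and within an additive constant per user away from the corner rates. The exact leading constant at the corner rates, the best convergence time, and channels with more than two states are left open.

\appendices

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

By strict concavity, $j/b_j$ increases strictly to infinity. Hence $\mu_j=1/(1+\beta j/b_j)$ decreases strictly to $0$. Also $\mu_1=b_s$ and $\alpha_j\to0$. The numbers $\eta_h$ are positive and strictly decreasing. Since $\kappa_0=0$ and $\kappa_{h+1}-\kappa_h=(h+1)(\eta_h-\eta_{h+1})$, the numbers $\kappa_h$, $h\ge1$, are positive and strictly increasing. So $u_h=1+(\beta+\eta_h)/\kappa_h$ exceeds $1$ and decreases strictly. Put
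\[
\sigma_h(l)=\kappa_h+\eta_hl-b_l .
\]
This strictly convex function vanishes at $h$ and $h+1$, so it is positive at all other positive integers. Substitution gives $\alpha_j-L_h(\mu_j)=\sigma_h(j)/(\kappa_h\ell_j)$. Thus $L_h$ passes through the points with $j=h$ and $j=h+1$, and the remaining claims follow. \hfill$\blacksquare$

\smallskip
Under (\ref{eq:bounded}) the channel parameters range over a compact set. For $1\le h\le\delta^{-2}+1$, the positive quantities $\eta_h$, $\kappa_h$, $u_h$ and $\mu_h-\mu_{h+1}$ therefore lie between $1/K$ and $K$. By compactness and convexity, we also have
\begin{equation}\label{eq:sigma}
\sigma_h(l)\ge l/K\qquad\text{for all positive integers }l\notin\{h,h+1\}.
\end{equation}

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Fix $h$ and $T$. Let $t_1<\dots<t_n$ be the slots before $T$ in which the user is scheduled. Let $N_1$ of them bring an ACK, $N_0$ bring a NACK, and $N_d$ carry a dummy packet. For $1\le k<n$, call $(t_k,t_{k+1}]$ a \emph{gap} and let $l_k$ be its length. Let $l_0$ count the slots before $T$ that lie in no gap. Write $\sum_0$ and $\sum_1$ for sums over the gaps that follow a NACK and an ACK. These sums have $n_0\le N_0$ and $n_1\ge N_1-1$ terms.

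In the feedback sequence, changes from NACK to ACK alternate with changes from ACK to NACK. By the belief formulas, the expected number of the former is $\E\sum_0b_{l_k}$, and that of the latter is at least $\beta\,\E n_1$. Hence $\E\sum_0b_{l_k}\ge\beta\,\E n_1-1$. Consider the non-negative variable
\[
W=\sum\nolimits_0\sigma_h(l_k)+\eta_h\sum\nolimits_1(l_k-1)+\eta_hl_0
=\kappa_hn_0+\eta_h(T-n_1)-\sum\nolimits_0b_{l_k}.
\]
We obtain
\[
\E W\le\kappa_h\E N_0+\eta_hT-(\beta+\eta_h)\E N_1+3=\kappa_hT\big[\bar a_T-L_h(\E N_1/T)\big]+3 .
\]

Stability gives $q[T]/T\to0$ in probability. So the number of real departures divided by $T$ tends to $\lambda$ in probability, and in mean because it is bounded. A dummy packet is ACKed with conditional probability at least $p_{01}$. Therefore $\E N_1/T\ge\lambda+p_{01}\E N_d/T-o(1)$. Since $\E N_1\le b_sT$, this gives $\lambda\le b_s$. Since $u_h\ge1$, it also gives
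\[
\bar a_T-L_h(\lambda)\ge\frac{\E W}{\kappa_hT}+\frac{p_{01}\E N_d}{T}-o(1).
\]
Part (i) follows because $\alpha=\sup_hL_h$.

A slot that is not $h$-conforming must carry a dummy packet, lie in no gap, lie in a gap of length at least $2$ after an ACK, or lie in a gap of length outside $\{h,h+1\}$ after a NACK. By (\ref{eq:sigma}) there are at most $N_d+KW$ such slots. This proves (ii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:theta}}\label{app:theta}

\subsection{Proof of the lemma}

Let $X\le S$ be the number of ACKs minus the number of arrivals in a cycle of type $m+1$. The function $G_{m+1}(\theta)=\E\,\ee^{\theta X}$ is strictly convex where finite. At $0$ it has value $1$ and slope $-(\lambda-\mu_{m+1})\ell_{m+1}<0$. Since $\chi\ge\Pr(A[t]=0)\ge1-\lambda\ge\delta$, the denominator of $\psi$ reaches zero at some $\theta\le K$, and $G_{m+1}$ tends to infinity there. Hence there is exactly one positive root, and it is at most $K$.

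If the root exceeds $\beta/2$, the lower bound on it is clear. Otherwise $\ee^\theta(1-\beta)\le \ee^{-\beta/2}$, so $\E[X^2\ee^{\theta S}]\le K$. Taking means in $\ee^{\theta X}\le1+\theta X+\theta^2X^2\ee^{\theta S}/2$ then gives $\lambda-\mu_{m+1}\le K\theta$.

Jensen's inequality gives $\chi\ge \ee^{-\theta}$, and $\chi<1$ because $\lambda>0$. At the root, $\psi-1=(\chi^{-m-1}-1)/b_{m+1}\in(0,K\theta]$. Finally, $\ln G_j=j\ln\chi+\ln(1+b_j(\psi-1))$ is concave in $j$ and vanishes at $j=0$ and $j=m+1$. This proves the last claim. \hfill$\blacksquare$

\subsection{A one-slot martingale}

Both propositions use the following consequence, with $\theta$ as in the lemma. A \emph{phase} $(k,b)$ means that $k$ idle slots remain before a transmission with success probability $b$. Put
\[
w(k,b)=\chi^{k+1}\big(1+b(\psi-1)\big).
\]
Then $w\le\psi$, $w(0,b)\ge \ee^{-\theta}$ and $w(j-1,b_j)=G_j$. For a slot in phase $(k,b)$, let $w'$ equal $w(k-1,b)$ if $k\ge1$, $w(0,1-\beta)$ after an ACK, and $1$ after a NACK. Define
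\begin{equation}\label{eq:Delta}
\Delta=s-A+\theta^{-1}\ln\big(w'/w(k,b)\big).
\end{equation}
The definition of $\psi$ gives $\ee^\theta w(0,1-\beta)=\psi$. It follows that $\E\,\ee^{\theta\Delta}=1$ in every phase, conditionally on the past.

By the lemma, $|\Delta+A|\le K$. Moreover $\Delta+A$ is independent of $A$, while $\Pr(A=0)\ge\delta$ and $\Pr(A\ge1)\ge\lambda^2/\E A^2\ge\delta^3$. Hence $\Pr(|\Delta|\ge1/2)\ge\delta^3$. Writing $-\theta\E\Delta=\E[\ee^{\theta\Delta}-1-\theta\Delta]$, we conclude that
\begin{equation}\label{eq:mart}
\E\,\ee^{\theta\Delta}=1,\qquad \E\Delta^2\le K,\qquad \theta^2/K\le-\theta\,\E\Delta\le K\theta^2 .
\end{equation}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{Proof outline}

We first study one user that runs Backoff$(V)$ forever. Put $Y=R-q$, so that
\begin{equation}\label{eq:split}
q=(R-mV)+(mV-Y)
\end{equation}
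for every $m$. Lemma~\ref{lem:gauge} bounds the second term and Lemma~\ref{lem:reserve} bounds the first. Lemma~\ref{lem:cost} bounds the number of transmissions. We then show that the doubling stops at a value of $V$ with mean at most $K/\epsilon$.

We assume (\ref{eq:bounded}), except that Lemmas~\ref{lem:gauge} and~\ref{lem:cost} do not use the condition $\lambda\ge\delta$. The integer $m$ always lies in $[1,\delta^{-2}+1]$.

\subsection{Notation and cycle estimates}

After its first NACK, the user goes through cycles of type $j=1+\lfloor Y^+/V\rfloor$, where $Y$ is taken at the start of the cycle. The process $Y$ starts at $0$ and rises by at most one per slot. A cycle starting in slot $t$ thus has $j\le t+1$, and so
\begin{equation}\label{eq:sumj}
\text{the types of the cycles that start before slot $T$ sum to at most $2T$.}
\end{equation}

Let $B[t]$ be $A[t]$ or $A[t]+D[t]$, and suppose that its mean $\lambda_B$ is at most $1$. Call a function $x$ of $(q,R)$ an \emph{$m$-gauge with input $B$} if the following hold.

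\noindent(a) In each slot, either $x[t+1]\le x[t]-s[t]+B[t]$, or $s[t]=1$ and $x[t+1]\le B[t]$.

\noindent(b) A cycle of type $j>m$ starts with $x\le-2(j-m-1)$.

For $m\le V$, the function $mV-Y$ is an $m$-gauge with input $A+D$. Indeed, $Y[t+1]\ge Y[t]+s[t]-B[t]$ unless a dummy packet is ACKed while $R[t]\ge V^2$, and in that case $Y[t+1]\ge V^2-B[t]$. Property (b) holds because a cycle of type $j>1$ starts with $Y\ge(j-1)V$. Similarly, on the invariant set $\{R\le V^2\}$, the function $q-V^2\le -Y$ is a $1$-gauge with input $A$.

Consider a cycle of type $j$, and take all moments conditionally on the past at its start. Let $x$ and $x'$ be the values of a gauge at the start of this cycle and of the next. Let $I$ be the total input in the cycle, $J\le I$ the input in its $S+1$ transmission slots, and $\xi=I-S$. By (a),
\begin{equation}\label{eq:path}
x'\le\max\{x+\xi,J\},\qquad x[t]\le\max\{x+I,J\}\ \text{ throughout the cycle}.
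\end{equation}
The input is independent of $S$, which has a geometric tail. Hence
\begin{equation}\label{eq:mom}
\E\xi=(\lambda_B-\mu_j)\ell_j,\qquad \Var I+\Var\xi\le Kj,\qquad \E S^2+\E J^2\le K.
\end{equation}
If $j>m$, then (b) and $\E I\le j+1/\beta$ give $x+I\le K+(I-\E I)-j$. Since $(z-j)^+\le z^2/(4j)$ for real $z$, we get
\begin{equation}\label{eq:long}
\E(x+I)^+\le K,\qquad \E\big[((x+I)^+)^2\big]\le Kj\qquad(j>m).
\end{equation}

\subsection{Bounds for fixed $V$}

\begin{lemma}\label{lem:gauge}
Under Backoff$(V)$, the pair $(q[t],R[t])$ converges in distribution to a law that does not depend on the initial state. Write $\E_V$ for expectation under this law. Then $\E_Vq\le V^2+K$. If $m\le V$ and $\lambda+1/V<\mu_m$, then
\[
\E_V(mV-Y)^+\le \frac{K}{\mu_m-\lambda-1/V}.
\]
\end{lemma}

\begin{proof}
Let $x$ be an $m$-gauge with $\rho=\mu_m-\lambda_B>0$. We claim that in every cycle
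\begin{equation}\label{eq:drift}
\E\Big[((x')^+)^2-(x^+)^2+2\rho\sum_{t\in\text{cycle}}x[t]^+\Big]\le Kj .
\end{equation}
For $j\le m$, (\ref{eq:path}) and (\ref{eq:mom}) give
\[
\E((x')^+)^2\le\E(x^++\xi)^2+\E J^2\le(x^+)^2-2\rho\ell_jx^++K.
\]
The sum in (\ref{eq:drift}) is at most $(j+S)(x^++I)$, whose mean is at most $\ell_jx^++K$. For $j>m$, both $(x')^+$ and every $x[t]^+$ are at most $(x+I)^++J$. The claim then follows from (\ref{eq:mom}), (\ref{eq:long}) and the Cauchy--Schwarz inequality.

The reserve cannot rise while it is at least $V^2$, so the coins bring it into $[0,V^2]$ almost surely. From then on, new cycles have type at most $V+1$. Apply (\ref{eq:drift}) to the gauge $q-V^2$, for which $\rho\ge\delta$. This verifies Foster's criterion for the chain $(q,R)$ observed at cycle starts.

The state $o=(0,0)$ of that chain can be reached from every state. One cycle with no arrivals and $S=q$ empties the queue. Further cycles with no arrivals, $S=0$ and all coins equal to $1$ empty the reserve. Hence $o$ is reached almost surely and has a finite mean return time, in cycles and therefore in slots. A return in one slot has positive probability. So the slot-level chain of queue, reserve and phase converges in distribution, to the same law from every state.

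Now start at $o$ and sum (\ref{eq:drift}) over the cycles that start before $T$. By (\ref{eq:sumj}), $2\rho\sum_{t<T}\E x[t]^+\le(x[0]^+)^2+KT$. Fatou's lemma gives $\E_Vx^+\le K/\rho$. The two gauges above give the two bounds.
\end{proof}

\begin{lemma}\label{lem:reserve}
Let $\mu_{m+1}<\lambda$, and let $\theta$ be the positive root of $G_{m+1}=1$. Then
\[
\E_V(R-mV)^+\le H(\theta,1/V)+K/\theta .
\]
\end{lemma}

\begin{proof}
Start at $o$. Let $w[\tau]$ be the value of $w$ at the phase of slot $\tau$, and put
\[
y[\tau]=Y[\tau]-mV+\theta^{-1}\ln w[\tau],\qquad f(y)=\ee^{\theta y^+}-1-\theta y^+ .
\]
The function $f$ is non-decreasing and satisfies $f'\ge\theta f$. Thus $f(y-k)\le \ee^{-\theta k}f(y)$ for $k\ge0$. Also $f(y)\le \ee^{\theta y}-1-\theta y$ for all real $y$. By (\ref{eq:mart}),
\begin{equation}\label{eq:fdrift}
\E f(y+\Delta)\le\E f(y^++\Delta)\le f(y)+K\theta^2 .
\end{equation}

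If $Y[\tau+1]<mV$, then $y[\tau+1]\le K$, so $f(y[\tau+1])\le K\theta^2$. Otherwise $R[\tau+1]>0$, which gives $Y[\tau+1]\le Y[\tau]+s[\tau]-A[\tau]-D[\tau]$. In this case, a cycle that starts in slot $\tau+1$ has type $j>m$ and $w[\tau+1]=G_j\le1$. Hence $y[\tau+1]\le y[\tau]+\Delta-D[\tau]$, with $\Delta$ as in (\ref{eq:Delta}). In both cases,
\begin{equation}\label{eq:fstep}
f(y[\tau+1])\le \ee^{-\theta D[\tau]}f(y[\tau]+\Delta)+K\theta^2 .
\end{equation}

Fix $t$ and condition on all the coins, which are independent of the arrivals and the channel. For $\tau\le t$, put $n_\tau=D[\tau]+\dots+D[t-1]$ and $F_\tau=\ee^{-\theta n_\tau}f(y[\tau])$. By (\ref{eq:fdrift}) and (\ref{eq:fstep}), the process
\[
F_\tau+K\theta^2\sum_{\tau<\tau'\le t}\ee^{-\theta n_{\tau'}}
\]
is a non-negative supermartingale. Also $F_0\le K\theta^2\ee^{-\theta n_0}$. Apply the maximal inequality and then average over the coins. For $z>0$ this gives
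\[
\Pr\Big(\max_{\tau\le t}F_\tau\ge z\Big)\le\frac{K\theta^2}{z}\sum_{k\ge0}\Big(1-\frac{1-\ee^{-\theta}}V\Big)^k\le\frac{K\theta V}{z}.
\]

Suppose that $R[t]\ge mV+2+v$ with $v>0$. Let $\tau<t$ be the last slot with $U[\tau]=1$. Then $q[\tau]=0$ and $R[t]=Y[\tau]+1-n_\tau$. Slot $\tau$ is a transmission slot, so $w[\tau]\ge \ee^{-\theta}$. Thus $y[\tau]\ge v+n_\tau$ and $F_\tau\ge f(v)$. We have shown that
\[
\Pr(R[t]\ge mV+2+v)\le K\theta V/f(v).
\]
For $v\ge v_0:=H(\theta,1/V)+2/\theta$ we have $f(v)\ge \ee^{\theta v}/2$. Integrating the tail gives $\E(R[t]-mV)^+\le2+v_0+K/\theta$. Let $t\to\infty$ and use $\theta\le K$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\hat\lambda\ge\lambda$ and $\delta\le\hat\lambda\le b_s-\delta$. There are $V_0$ and $K_0$, depending only on $\delta$, with the following property. Start Backoff$(V)$ in slot $0$ after an arbitrary history, with $V\ge V_0$, and put $\gamma=\alpha(\hat\lambda)+K_0/V$. Then
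\[
X(T):=\max_{0\le t\le T}\sum_{\tau<t}(a[\tau]-\gamma)\qquad\text{satisfies}\qquad \E X(T)^2\le K(V^2+T).
\]
\end{lemma}

\begin{proof}
Take $V_0=\delta^{-2}+1+2/\delta$. Define $h$ by $\mu_{h+1}\le\hat\lambda<\mu_h$, and use the $(h+1)$-gauge $x=(h+1)V-Y$. Let $u$ be the continuous function that equals $0$ on $(-\infty,0]$, $u_h$ at $V$ and $u_1$ on $[2V,\infty)$, and is linear on $[0,V]$ and $[V,2V]$. Put $\Psi(z)=\int_0^zu$. This function is non-negative, non-decreasing and $K$-Lipschitz. Its derivative is $(K/V)$-Lipschitz, so $\Psi(z)\le K(z^+)^2/V$.

At the start of a cycle of type $j$ we have
\begin{equation}\label{eq:support}
\alpha_j+u(x)(\hat\lambda-\mu_j)\le\alpha(\hat\lambda).
\end{equation}
Indeed, $u(x)=0$ if $j>h+1$, $u(x)\le u_h$ if $j=h+1$, $u(x)\ge u_h$ if $j=h$, and $u(x)=u_1$ if $j<h$. In each case (\ref{eq:support}) follows from Lemma~\ref{lem:curve}. Associate with the cycle the variable
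\[
\zeta=1+S-\gamma(j+S)+\Psi(x+\xi)+\Psi(J)-\Psi(x).
\]
We have $\E\Psi(J)\le K/V$ and
\[
\E\Psi(x+\xi)-\Psi(x)\le u(x)\E\xi+Kj/V.
\]
For $j\le h+1$ the last bound is Taylor's inequality with $\E\xi^2\le K$. For $j>h+1$ it follows from (\ref{eq:long}), since then $\Psi(x)=u(x)=0$ and $\xi\le I$. Now $1+\E S=\alpha_j\ell_j$, so (\ref{eq:mom}) and (\ref{eq:support}) give $\E\zeta\le\ell_j(\alpha(\hat\lambda)+K/V-\gamma)$. Choose $K_0$ so that this is at most $0$. Since $\Psi$ is $K$-Lipschitz, (\ref{eq:mom}) also gives $\Var\zeta\le Kj$.

Let $t_1$ be the start of the first cycle. It has a geometric tail, so $\E(t_1+\Psi(x[t_1]))^2\le KV^2$. By (\ref{eq:path}), $\Psi(x')\le\Psi(x+\xi)+\Psi(J)$. Telescoping therefore gives
\[
X(T)\le t_1+\Psi(x[t_1])+\max_{n\ge0}\sum_{k=1}^n\zeta_k+\max_k(1+S_k),
\]
where only cycles that start before $T$ are included and an empty maximum is $0$. Subtracting from each $\zeta_k$ its conditional mean can only increase the sums. The resulting martingale has second moment at most $KT$ by (\ref{eq:sumj}), so Doob's inequality bounds the second moment of its maximum by $KT$. Finally, $\E\max_k(1+S_k)^2\le\E\sum_k(1+S_k)^2\le KT$.
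\end{proof}

\subsection{Proof of the proposition}

\emph{Budget.} Users are scheduled only when $Z[t]\ge N$. Hence $Z[t]\ge0$ for all $t$.

\emph{The last stage.} First let the system be $\delta$-bounded, and note that $\epsilon\le1$. Each idle period is finite because $M>0$. Consider a stage with $V\ge\max\{V_0,2K_0/\epsilon\}$. Condition on the history at the end of its idle period, and count time from there. Apply Lemma~\ref{lem:cost} to each user with $\hat\lambda_i=\lambda_i$, so that $\sum_i\gamma_i\le M-N\epsilon/2$.

If the stage ends after $t$ slots, then $Z$ has fallen by more than $NV^2/2$. This forces $t\ge V^2/2$. If $T$ is the power of two with $T/2<t\le T$, it also forces
\[
\frac1N\sum_iX_i(T)\ge\frac{V^2+\epsilon T}{4}.
\]
For $T\ge V^2/2$, the left side has second moment at most $KT$, by Lemma~\ref{lem:cost} and convexity. So the stage ends with conditional probability at most
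\[
\sum_{k\ge0}\frac{K2^k}{(V^2+\epsilon2^k)^2}\le\frac{K}{\epsilon V^2}.
\]
Hence there is a stage $V^*\le K/\epsilon$ such that every stage $V\ge V^*$ ends with conditional probability at most $1/4$. The value $V_\infty$ of the last stage satisfies $\Pr(V_\infty\ge2^kV^*)\le4^{-k}$, so
\begin{equation}\label{eq:Vinf}
V_\infty<\infty\ \text{ almost surely},\qquad \E V_\infty\le K/\epsilon .
\end{equation}

If we know only that $\lambda_i<b_s^i$ and $\epsilon>0$, put $\hat\lambda_i=\max\{\lambda_i,\delta\}$. For small $\delta$, Lemmas~\ref{lem:gauge} and~\ref{lem:cost} apply and $\sum_i\alpha^i(\hat\lambda_i)<M$. The same argument shows that $V_\infty$ is finite almost surely.

\emph{Stability.} Let $P_{i,V}$ be the limiting law of $q_i$ in Lemma~\ref{lem:gauge}, and let $V[t_0]$ be the stage in slot $t_0$. Modify the policy so that this stage never ends. The law of the modified queue converges to $\E P_{i,V[t_0]}$. The modified and true queues agree forever outside an event of probability $\Pr(V_\infty\ne V[t_0])$, which tends to $0$ as $t_0\to\infty$. Hence the law of $q_i[t]$ converges to $\E P_{i,V_\infty}$.

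\emph{Backlog.} Assume (\ref{eq:bounded}), and let $h$, $\theta$ and $d$ belong to a given user. We claim that for all $V\ge2$,
\begin{equation}\label{eq:fixedV}
\E_Vq\le H(\theta,1/V)+\frac{K}{d+1/V}.
\end{equation}
For $V<V_0$ this follows from $\E_Vq\le V^2+K$. Let $V\ge V_0$.

Case (1): $d\ge2/V$. Use (\ref{eq:split}) and Lemmas~\ref{lem:gauge} and~\ref{lem:reserve}, all with $m=h$. They give $\E_Vq\le H(\theta,1/V)+K/\theta+K/d$. This implies (\ref{eq:fixedV}) because $d\le K\theta$.

Case (2): $d<2/V$. Lemma~\ref{lem:gauge} with $m=1$ gives $\E_V(-Y)^+\le K$. Apply Lemma~\ref{lem:reserve} with $m=h+1$. The root used there is at least $1/K$, since $\lambda-\mu_{h+2}\ge\mu_{h+1}-\mu_{h+2}\ge1/K$. As $H(\cdot,1/V)\le V$, we get $\E_VR\le KV$. Thus $\E_Vq\le KV$, which implies (\ref{eq:fixedV}).

The right side of (\ref{eq:fixedV}) is concave and increasing in $V$. By Jensen's inequality and (\ref{eq:Vinf}), $\bar q\le H(\theta,\epsilon/K)+K/(d+\epsilon)$. The integral in (\ref{eq:H}) gives $H(\theta,\epsilon/K)\le H(\theta,\epsilon)+K/(\theta+\epsilon)$. Since $d\le K\theta$, we obtain (\ref{eq:upper}). \hfill$\blacksquare$

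\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Choose a sequence of horizons $T\to\infty$ along which $\bar a_T$ converges for every user. Write the limit for user $i$ as $\alpha^i(\lambda_i)+e_i$. Lemma~\ref{lem:rigid}(i) and (\ref{eq:budget}) give $e_i\ge0$ and $\sum_ie_i\le N\epsilon$. All time averages below are taken along this sequence.

Fix a user and a positive $e\ge e_i$. We prove (\ref{eq:lower}) with $e$ in place of $e_i$. When $e_i=0$, letting $e\downarrow0$ then gives $\bar q=\infty$, by the first bound if $d>0$ and by the second if $d=0$.

The \emph{drift} of a process in a slot is its expected increment, given the past and the decision for that slot. For a bounded process, the time average of the expected drift tends to zero.

\subsection{The first bound}

If $\theta\le e$, then $H(\theta,e)\le1/e\le K/(d+e)$ and there is nothing to prove. Let $\theta>e$ and $Q=H(\theta,e)$, so that $\ee^{\theta Q}\le2\theta/e$.

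Give each mode of rule $h+1$ the weight of its phase. That is, $\omega(0,l)=w(h+1-l,b_{h+1})$ for $l\le h+1$, and $\omega(1,1)=w(0,1-\beta)$. Put $\omega=1$ in all other modes and before the first observation. Note that $\omega(0,1)=G_{h+1}=1$ and $|\ln\omega|\le K\theta$. Define
\[
y[t]=Q-q[t]+\theta^{-1}\ln\omega[t],\qquad
f(y)=\ee^{\theta y^+}-1-\theta y^+-\tfrac12(\theta y^+)^2 .
\]
The function $f$ is non-negative and non-decreasing. Since $y[t]\le Q+K$, the process $f(y[t])$ is bounded.

In an $h$-conforming slot, $y[t+1]\ge y[t]+\Delta$, where $\Delta$ is the increment (\ref{eq:Delta}) of a suitable phase. Equality holds if the slot follows rule $h+1$. The only other case is a transmission in mode $(0,h)$. There we use the phase $(0,b_h)$, for which Lemma~\ref{lem:theta} gives
\[
w(0,b_h)=\chi^{1-h}G_h\ge\chi^{1-h}=\omega(0,h).
\]
For all real $z$ we have $f(z)\ge \ee^{\theta z}-1-\theta z-(\theta z)^2/2$. For $y\ge0$, (\ref{eq:mart}) therefore gives
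\[
\E f(y+\Delta)-f(y)\ge-(1+\theta y)\theta\,\E\Delta-\tfrac12\theta^2\E\Delta^2\ge\theta^3y^+/K-K\theta^2 .
\]
The final bound also holds for $y<0$, where $f(y)=0$.

In any slot, the increment of $y$ has mean absolute value at most $K$. On $(-\infty,Q+K]$, the function $f$ is $K\theta \ee^{\theta Q}$-Lipschitz and $\theta^3y^+\le K\theta \ee^{\theta Q}$. So in every slot the drift of $f(y[t])$ is at least
\[
\theta^3y[t]^+/K-K\theta^2-K\theta \ee^{\theta Q}\,\mathbf 1\{\text{slot $t$ is not $h$-conforming}\}.
\]
By Lemma~\ref{lem:rigid}(ii) and $L_h(\lambda)=\alpha(\lambda)$, the time average of the expected indicator is at most $Ke$ in the limit. Hence that of $\E y[t]^+$ is at most $K/\theta+Ke\,\ee^{\theta Q}/\theta^2\le K/\theta$. The bounded function $(Q-q)^+\le y^++K$ thus has mean at most $K/\theta$ under the limiting law. It follows that
\[
\bar q\ge Q-K/\theta\ge Q-K/(d+e).
\]

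\subsection{The second bound}

Since $q[t+1]\ge A[t]$, we always have $\bar q\ge\Pr(A[t]\ge1)\ge\delta^3$. We may therefore assume that $d+e$ is below a small constant that depends only on $\delta$. In particular $d<\delta$, so the nearest corner rate $\mu_j$ has $2\le j\le h+1$.

The functions $\alpha$, $L_{j-1}$ and $L_j$ agree at $\mu_j$ and are $K$-Lipschitz. At $\lambda$ they thus differ by at most $Kd$. Apply Lemma~\ref{lem:rigid}(ii) with $j-1$ and with $j$. In the limit, all but an expected fraction $K(d+e)$ of the slots are both $(j-1)$-conforming and $j$-conforming. Call these slots \emph{good}. A good slot follows rule $j$ and carries no dummy packet.

Put $v(0,l)=(l-1)\mu_j$ for $l\le j$, put $v(1,1)=(1-\beta-\mu_j)/\beta$, and put $v=0$ otherwise. For $Q\ge1$, let $y[t]=Q-q[t]+v[t]$, where $v[t]$ is the value at the current mode. In a good slot the increment of $y$ is $\Delta'=s[t]-A[t]+v[t+1]-v[t]$. The identity $b_j(1-\mu_j)/\beta=j\mu_j$ shows that $\E\Delta'=\mu_j-\lambda$ in each mode of rule $j$. As in Appendix~\ref{app:theta}, $\Pr(|\Delta'|\ge1/2)\ge\delta^3$.

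The convex function $f(y)=(y^+)^2$ satisfies
\[
f(y+\Delta')\ge f(y)+2y^+\Delta'+\tfrac14\mathbf 1\{y\ge\tfrac12,\ |\Delta'|\ge\tfrac12\}.
\]
Since $y[t]\le KQ$, the bounded process $f(y[t])$ has drift at least $\frac14\delta^3\mathbf 1\{y[t]\ge\frac12\}-KQd$ in good slots, and at least $-KQ$ in all slots. Averaging over time gives constants $K_1$ and $K_2$, depending only on $\delta$, such that the limiting law satisfies
\[
\Pr(q\le Q-K_1)\le K_2Q(d+e).
\]
Take $Q=1/(2K_2(d+e))$. As $d+e$ is small, $Q\ge\max\{1,2K_1\}$. Then $\bar q\ge(Q-K_1)/2\ge Q/4$, which is the second bound. \hfill$\blacksquare$

\end{document}
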